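# A barrier Lagrangian dual method with ln ln(1/ε) complexity for multi-stage stochastic semidefinite optimization with blocks of fixed order

Claude

*Autonomous unpublished manuscript*

**Abstract** The barrier Lagrangian dual method of Gafour and Alzalg reduces the barrier parameter from $r_0$ to $\epsilon$ in $O(\sqrt{sk}\ln(r_0/\epsilon))$ Newton iterations, for $s$ scenarios and matrices of order $k$. We improve the dependence on the accuracy exponentially for objectives that are semidefinite representable up to a log-determinant term. When the block orders are fixed, our method needs $s^{O(1)}\ln\ln(r_0/\epsilon)$ Newton iterations from a centered starting point. The exponent and the constant grow rapidly with the block orders but do not depend on the data. We assume strict feasibility, but not strict complementarity, nondegeneracy or uniqueness of the solution. The method also retains the short-step bound.

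**Keywords** Multi-stage stochastic programming · Semidefinite programming · Lagrangian dual · Central path · Superlinear convergence

**Mathematics Subject Classification** 90C15 · 90C22 · 90C51 · 68Q25 · 14P10

## 1 Introduction

This paper concerns the multi-stage stochastic convex semidefinite program

$$\min\ \sum_{\zeta\in\Xi}p_\zeta f_0(X^\zeta;\zeta)\tag{1}$$

$$\text{s.t.}\quad X^\zeta\in\mathbb S^k_+,\qquad \zeta\in\Xi,\tag{2}$$

$$x^\zeta_j=x^\xi_j\quad\text{whenever }\zeta^j=\xi^j,\qquad j=1,\dots,T-1.\tag{3}$$

Here $\Xi$ is a set of $s$ scenarios with probabilities $p_\zeta$. The history of $\zeta$ up to stage $j$ is $\zeta^j$, and $\zeta^1$ is common to all scenarios. The $k^2$ entries of $X^\zeta$ are split into stage decisions $x_j^\zeta\in\mathbb R^{n_j}$, and (3) expresses nonanticipativity.

Building on Zhao [2] and on two-stage work such as [3], Gafour and Alzalg [1] dualize (3) and add a logarithmic barrier. For objectives compatible with that barrier, their short-step method takes $O(\sqrt{sk}\ln(r_0/\epsilon))$ Newton iterations [1, Theorem 6.3]. We improve the factor $\ln(r_0/\epsilon)$ for objectives of the form

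$$p_\zeta f_0(X;\zeta)=\min\big\{\langle C_\zeta,X\rangle+\langle C'_\zeta,Y\rangle:\ Y\in\mathbb S^l_+,\ (X,Y)\in\mathcal V_\zeta\big\}-\omega_\zeta\ln\det X,\tag{4}$$

where $\mathcal V_\zeta$ is an affine subspace, $\omega_\zeta\ge0$ and $l\ge0$. The case $l=0$ contains both objectives tested in [1], the linear one and $-\ln\det X$. Taking $l>0$ gives convex quadratics and nonsmooth functions such as the largest eigenvalue. We do not treat arbitrary compatible objectives.

Put
$$H:=\prod_{j<T}(n_j+1)\le 2^{k^2}.$$
From a centered starting point, the number of Newton iterations of our algorithm is at most

$$\min\Big\{O\big(\sqrt{s(k+l)}\,\ln(r_0/\epsilon)\big),\ \ c\,s^{2H+8}\ln\ln(r_0/\epsilon)\Big\}.\tag{5}$$

The first constant is absolute, and $c$ depends only on $k$ and $l$. For $l=0$ the first term is the bound of [1]. The second term is smaller at very high accuracy, which is what exact questions require. For fixed $k,l$, rational data and no log-determinant terms, it lets us find the sign of the optimal value in polynomially many arithmetic operations.

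Earlier work falls into three groups. The first improves the dependence on the problem size, through weighted barriers under a probabilistic assumption [4], small treewidth [5, 6], or a smaller barrier parameter [7]. These bounds keep a factor $\ln(1/\epsilon)$.

The second group is local. Superlinear convergence is known for semidefinite programs with strict complementarity [8], and for linear complementarity problems without it [9]. Basu and Mohammad-Nezhad [10] study the substitution $r=t^q$ that makes a semidefinite central path analytic at $t=0$. Extrapolating in such a parameter is the power series method of [11]. These results describe the last part of the path, whose starting point depends on the data.

The third group is global and is closest to ours. Renegar [12] obtains a $\ln\ln(1/\epsilon)$ dependence for semialgebraic problems, at a cost exponential in the number of variables. Porkolab and Khachiyan [13] solve semidefinite programs exactly in polynomial time when the number of variables or the total matrix order is fixed. Applied to (1)–(3), both bounds are exponential in $s$. Accuracy-free bounds are known for linear programs [14–16], including multi-stage ones with blocks of fixed size [17]. We know of no earlier bound for (1)–(3) that is polynomial in both $s$ and $\ln\ln(1/\epsilon)$ for fixed $k$.

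Two obstacles have to be overcome. The central path can turn at arbitrarily small values of $r$. Also, the sum in (1) produces algebraic degree exponential in $s$, since the optimal value can be a sum of $s$ square roots. We show that, up to polynomial factors, each block of the path is determined by $H+1$ scenarios and their optimal multipliers. We then deduce that the path is close to polynomially many arcs of bounded degree in $r^{1/q}$, where $q$ does not depend on $s$.

Several ideas are borrowed. Splitting the path into turns and long simple arcs goes back to Vavasis and Ye [14]. Comparing it with maxima over sublevel sets comes from [15, 18]. Helly's theorem is used to count supporting scenarios in [19]. Complex annuli give uniform descriptions of semialgebraic families in [20].

We write $\langle\cdot,\cdot\rangle$ for the trace inner product, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. As in [1], arithmetic is exact and has unit cost. We assume $\ln(r_0/\epsilon)\ge3$.

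Section 2 sets up the dual, and Section 3 describes the central path. Sections 4 and 5 give the extrapolation step and the algorithm. Section 6 proves (5), and Section 7 lists open questions.

## 2 Barrier Lagrangian dual

Collect all $X^\zeta$ and all auxiliary matrices $Y^\zeta$ into one block-diagonal matrix $X$, and let $\mathcal E$ be the space of such symmetric matrices. Block $i$ has order $k_i$ and weight $\omega_i$, with $\omega_i=0$ for auxiliary blocks. The total order is $\nu:=s(k+l)$. The problem becomes

$$F^*:=\min\Big\{F(X):=\langle C,X\rangle-\sum_i\omega_i\ln\det X_i\ :\ \mathcal AX=b,\ X\succeq0\Big\},\tag{6}$$

where $\mathcal AX=b$ describes (3) and the subspaces $\mathcal V_\zeta$. Let $Z(\lambda):=C-\mathcal A^*\lambda$.

**Assumption 2.1** *The map $\mathcal A:\mathcal E\to\mathbb R^n$ is onto.*

**Assumption 2.2** *Some $X\succ0$ satisfies $\mathcal AX=b$, and some $\lambda$ satisfies $Z(\lambda)\succ0$.*

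Deleting redundant rows ensures the first assumption. The second guarantees that the central path exists. The barrier Lagrangian dual function is

$$\eta(r,\lambda):=\max_{X\succ0}\big\{-F(X)+r\ln\det X+\lambda^{\mathsf T}(\mathcal AX-b)\big\}.$$

For $Z(\lambda)\succ0$ the maximizer has blocks $(r+\omega_i)Z_i(\lambda)^{-1}$. Hence, up to a function of $r$,

$$\eta(r,\lambda)=-b^{\mathsf T}\lambda-\sum_i(r+\omega_i)\ln\det Z_i(\lambda).$$

Let $\lambda(r)$ be its unique minimizer. Put $S(r):=Z(\lambda(r))$ and $X_i(r):=(r+\omega_i)S_i(r)^{-1}$, so that $\mathcal AX(r)=b$. For real or complex $\Delta$, define

$$\|\Delta\|_r^2:=\sum_i(1+\omega_i/r)\,\big\|S_i(r)^{-1/2}\Delta_iS_i(r)^{-1/2}\big\|_F^2 .$$

We use two proximity measures:

$$\delta(r,\lambda):=\sqrt{r^{-1}\nabla_\lambda\eta^{\mathsf T}(\nabla^2_{\lambda\lambda}\eta)^{-1}\nabla_\lambda\eta},\qquad e(r,\lambda):=\|Z(\lambda)-S(r)\|_r .$$

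The first is the measure used in [1]. We set it to $\infty$ unless $Z(\lambda)\succ0$.

A *Newton iteration* is one solution of $\nabla^2_{\lambda\lambda}\eta\,\Delta\lambda=-\nabla_\lambda\eta$, whether it is used to move or only to evaluate $\delta^2$. Order the scenarios along the tree so that the rows of (3) link consecutive scenarios. Group the rows for $\mathcal V_\zeta$ with the rows linking $\zeta$ to its successor. The Hessian is then block tridiagonal, as in [1, Section 4], and an iteration costs $O(s(k+l)^6)$ operations.

**Lemma 2.1**

1. *If $\delta\le1/4$, then $e\le2\delta$, and a full Newton step gives $2\delta^+\le(2\delta)^2$.*
2. *If $e\le1/4$, then $\delta\le2e$.*
3. *If $\delta(r,\lambda)\le1/8$ and $r'=(1-a)r$ with $0\le a\le1/(10\sqrt\nu)$, then one Newton step at $r'$ gives $\delta(r',\lambda^+)\le1/8$.*

**Proof:** The function $\eta(r,\cdot)/r$ is standard self-concordant because $1+\omega_i/r\ge1$. For such functions, $\delta^+\le(\delta/(1-\delta))^2$ and $e\le\delta/(1-2\delta)$ when $\delta<1/2$, and $\delta\le e/(1-2e)$ when $e<1/2$ [21, Section 4.1]. This gives the first two parts.

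Replacing $r$ by $r'$ changes the gradient by $-ar\mathcal A(Z^{-1})$, and the new Hessian dominates $1-a$ times the old one. Since $-\ln\det Z(\lambda)$ has barrier parameter $\nu$,
$$\delta(r',\lambda)\le\frac{\delta(r,\lambda)+a\sqrt\nu}{1-a}\le\frac14.$$
The first part now applies. □

**Lemma 2.2** *Let $r,r'>0$ and $\chi:=\max\{1,r'/r\}$. Then*

$$S(r')\preceq2\nu\chi S(r),\qquad\|S(r')-S(r)\|_r\le3\nu\chi,\qquad\|\cdot\|_r\le2\nu\chi^2\|\cdot\|_{r'}.$$

**Proof:** Feasibility gives $\langle X(r')-X(r),S(r')-S(r)\rangle=0$, that is,

$$\langle X(r'),S(r)\rangle+\langle X(r),S(r')\rangle=\nu(r+r')+2\sum_ik_i\omega_i.\tag{7}$$

Let $y$ range over the eigenvalues of all $S_i(r)^{-1}S_i(r')$, and let $\omega$ be the weight of the corresponding block. Then (7) reads

$$\sum_y\Big(ry+\frac{r'}y+\frac{\omega(y-1)^2}y\Big)=\nu(r+r')\le2\nu\chi r .$$

Thus $y_{\max}\le2\nu\chi$, which is the first claim. Next,

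$$\sum_y\Big(1+\frac\omega r\Big)(y-1)^2\le\nu+y_{\max}\sum_y\Big(y+\frac{\omega(y-1)^2}{ry}\Big)\le\nu+4\nu^2\chi^2,$$

which gives the second. The third follows from the first and $1+\omega_i/r\le\chi(1+\omega_i/r')$. □

## 3 Polynomial arcs of the central path

This section proves the geometric result behind (5). After dividing $C,\omega,\lambda,r$ and $\epsilon$ by $r_0$, we may assume $r_0=1$. In Sections 3 and 4, constants hidden in $O(\cdot)$ depend only on $k$ and $l$.

**Definition 3.1** *A quantity is* moderate *if it is at most $(2s)^{O(1)}$. Given a finite set $\mathcal B\subset(0,1]$ containing $1$, its* cells *are the components $(t_-,t_+)$ of $(0,1)\setminus\mathcal B$. The* $K$-core *of a cell is*
$$\{\tau\in\mathbb C\setminus\{0\}:\ Kt_-\le|\tau|\le t_+/K\}.$$
*A* core *is a $K$-core with moderate $K$.*

All moderate bounds below are uniform in the data, the cell and the point. We begin with two preparatory lemmas.

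**Lemma 3.1** *Assign a convex set of matrices to each scenario. If every subfamily of at most $H$ scenarios has a selection satisfying (3), then so does the whole family.*

**Proof:** We use induction on $T$. For $T=1$ there are no coupling constraints.

For $T\ge2$, partition the scenarios into classes according to $\zeta^2$, and put $H'=H/(n_1+1)$. Let $J$ be a set of at most $H'$ scenarios from one class. The first-stage values of its admissible selections form a convex set $E_J\subset\mathbb R^{n_1}$. By hypothesis, any $n_1+1$ of these sets intersect. Helly's theorem gives a point $x_1$ in all of them.

With $x_1$ fixed, the induction hypothesis provides a selection for each class. Different classes are coupled only through $x_1$. □

Call a function $g$ *algebraic of degree at most $d$* if $Q(\tau,g(\tau))\equiv0$ for some nonzero polynomial $Q$ of degree at most $d$. Part 1 of the next lemma is a Bernstein inequality of the kind studied in [22].

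**Lemma 3.2**

1. *If $g$ is holomorphic on $1/2<|\tau|<2$ and algebraic of degree at most $d$, then $\max_{|\tau|=1}|g(\tau)|\le B_d\sup_{1/2<t<2}|g(t)|$, where $B_d$ depends only on $d$.*
2. *Let $G=\sum_jG_j\tau^j$ be holomorphic near $a\le|\tau|\le a'$, with values in a finite-dimensional normed space. Let $0<2a\le t\le a'/2$, and let $p\ge0$ be an integer. Suppose that $\|G\|\le M$ on $|\tau|=a$ and $\|G\|\le M(a'/t)^p$ on $|\tau|=a'$. Then*
$$\Big\|G(\tau)-\sum_{j=0}^pG_j\tau^j\Big\|\le2M\Big(\frac at+\frac t{a'}\Big)\qquad(|\tau|=t).$$
3. *Let a rational function $g\not\equiv0$ have at most $N\ge1$ nonzero zeros and poles, counted with multiplicity, none with modulus in $(a,a')$. Then $|g(\tau)|\le2|g(|\tau|)|$ for $\tau\ne0$ with $4Na\le|\tau|\le a'/(4N)$.*

**Proof:** If part 1 fails, there are nonconstant functions $g_j$ of this kind that are bounded by $1$ on $(1/2,2)$ and whose maxima on the unit circle tend to infinity. Taking their equations irreducible shows that each takes the values $0$ and $1$ at most $d$ times. Along a subsequence, these points converge to a finite set $E$.

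By Montel's theorem on omitted values, a further subsequence converges locally uniformly off $E$, either to a holomorphic function or to $\infty$. The bound on the real segment excludes $\infty$. The subsequence is therefore bounded on two circles that avoid $E$, one on each side of the unit circle. This contradicts the maximum principle.

For part 2, Cauchy's estimates give $\|G_j\|t^j\le M(t/a')^{j-p}$ for $j>p$, and $\|G_j\|t^j\le M(a/t)^{|j|}$ for $j<0$. Sum the two geometric series.

For part 3, factor $g$. Each nonzero zero or pole contributes a factor at most $(4N+1)/(4N-1)$ to $|g(\tau)/g(|\tau|)|$. The $N$-th power of this number is at most $5/3$. □

When we use part 2 on a cell with $t_-=0$, we let the inner radius tend to zero.

By (7), the path is bounded for $r\le1$. Fix a limit point $(X^*,S^*)$ as $r\to0$. It satisfies the primal and dual constraints, and $X_i^*S_i^*=\omega_iI$. It is used only in the analysis. Passing to the limit in (7) gives

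$$\sum_i\big[\langle X_i^*,S_i(r)\rangle+\langle X_i(r),S_i^*\rangle-2k_i\omega_i\big]=\nu r.\tag{8}$$

Every bracket is nonnegative. This is clear if $\omega_i=0$. Otherwise the bracket equals $\sum_y(ry+\omega_i(y-1)^2/y)$, where $y$ ranges over the eigenvalues of $S_i(r)^{-1}S_i^*$.

Call block $i$ *heavy* at $r$ if $\omega_i\ge4\nu^2r$, and *light* otherwise. For a light block, (8) yields

$$\langle X_i^*,S_i(r)\rangle+\langle X_i(r),S_i^*\rangle\le9\nu^3r.\tag{9}$$

For a heavy block put $R_i:=(S_i^*)^{1/2}$ and $a_i:=\nu\sqrt{r/\omega_i}\le1/2$. Now (8) gives $y\le\nu$, and then $|y-1|\le a_i$. Therefore

$$\|R_i^{-1}S_i(r)R_i^{-1}-I\|\le2a_i,\qquad\|\omega_i^{-1}R_iX_i(r)R_i-I\|\le2a_i,\tag{10}$$

because the two matrices compared with $I$ have eigenvalues $1/y$ and $(1+r/\omega_i)y$. The next lemma controls the light blocks.

**Lemma 3.3** *There are an even integer $q$, computable from $k$ and $l$, and a set $\mathcal B_0$ of $O(s^{2H+3})$ points with the following property. On each cell of $\mathcal B_0$, the set of light blocks at $r=t^q$ is constant. For each light block there is a matrix function $P_i$, holomorphic on $t_-<|\tau|<t_+$, whose entries are algebraic of degree $O(1)$. It is real on the cell and satisfies*

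$$K^{-1}P_i(t)P_i(t)^{\mathsf T}\preceq S_i(t^q)\preceq KP_i(t)P_i(t)^{\mathsf T}\tag{11}$$

*there, with moderate $K$.*

**Proof:** Split $(0,1)$ into at most $s+1$ intervals on which the set of light blocks is constant, and work on one of them. Let $M$ bound $\operatorname{tr}X(r)$ for $r\le1$. Define compact convex sets

$$\mathcal C_i(r):=\begin{cases}\{X_i\succeq0:\ \langle S_i^*,X_i\rangle\le9\nu^3r,\ \operatorname{tr}X_i\le M\},&i\text{ light},\\ \{X_i\succeq0:\ \|\omega_i^{-1}R_iX_iR_i-I\|\le2a_i\},&i\text{ heavy}.\end{cases}$$

For $J\subset\Xi$, let $\mathcal D^J(r)$ consist of the tuples $(X^\zeta,Y^\zeta)_{\zeta\in J}$ that lie in the subspaces $\mathcal V_\zeta$, satisfy (3) within $J$, and have every block in its set $\mathcal C_i(r)$. By (9) and (10), $X(r)\in\mathcal D^\Xi(r)$.

Any $X\in\mathcal D^\Xi(r)$ satisfies $\sum_i\langle X_i-X_i^*,S_i(r)-S_i^*\rangle=0$. By (10), a heavy term is at least $-4k_i\omega_ia_i^2=-4k_i\nu^2r$. By (9), a light term is at least $\langle X_i,S_i(r)\rangle-18\nu^3r$. There are at most $\nu$ blocks, so

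$$\langle X_i,S_i(r)\rangle\le18\nu^4r\qquad(i\text{ light}).\tag{12}$$

Fix a light block $i$ of a scenario $\zeta$. For $J\ni\zeta$, let $\varphi^J(r)>0$ be the maximum of $\det X_i$ over $\mathcal D^J(r)$. The maximizing block $W^J(r)$ is unique, by strict concavity of $\ln\det$.

The eigenvalues of $r^{-1}W^\Xi(r)S_i(r)$ have sum at most $18\nu^4$, by (12). Their product is at least $1$, since $\det W^\Xi(r)\ge\det X_i(r)$. Hence these eigenvalues and their reciprocals are moderate, and
$$P_i:=\big(rW^\Xi(r)^{-1}\big)^{1/2}$$
satisfies (11).

We next reduce to few scenarios. Let $\varphi$ be the least value of $\varphi^J(r)$ over sets $J\ni\zeta$ with $|J|\le H+1$. Impose the convex constraint $\det X_i\ge\varphi$ on scenario $\zeta$, and project out the auxiliary blocks. Every subfamily of at most $H$ scenarios still has an admissible selection. Lemma 3.1 gives $\varphi^\Xi(r)\ge\varphi$, and the reverse inequality is immediate. By uniqueness, $W^\Xi(r)=W^J(r)$ for a minimizing $J$.

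There are at most $s^H$ such sets $J$. The functions $\varphi^J$ and the entries of $(r(W^J)^{-1})^{1/2}$ are defined by first-order formulas over $\mathbb R$. These formulas come from a finite list determined by $k$ and $l$, in which the data, $S_i^*$, $R_i$, $\nu$ and $M$ enter as real parameters. Quantifier elimination [23] therefore gives a computable $d=d(k,l)\ge2$ with two properties:

- Each of these functions is algebraic of degree at most $d$ and has at most $d$ discontinuities.
- Each difference $\varphi^J-\varphi^{J'}$ has constant sign between at most $d$ points.

Cut at all these points, for all blocks and all $s+1$ intervals. This leaves $O(s^{2H+2})$ intervals on which a minimizing $J$ can be fixed for every light block. On each of them, every entry of every $P_i$ is a continuous root of a squarefree polynomial $Q(r,y)$ of degree at most $d$.

Cut again at the moduli of the complex zeros of the leading coefficients and discriminants in $y$. This adds $O(s)$ points per interval. Over the annulus corresponding to a resulting interval, the roots of $Q$ form an unramified covering with at most $d$ sheets. The order of its monodromy divides $q:=d!$, so the substitution $r=\tau^q$ makes each root single-valued and holomorphic. Let $\mathcal B_0$ consist of $1$ and the positive $q$-th roots of all the cutting points. □

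The estimate (11) is too coarse for Newton's method. The next theorem turns it into a very accurate approximation. From now on $q$ is the integer of Lemma 3.3, and $m:=2q$.

**Theorem 3.1** *There are a set $\mathcal B$ of $O(s^{2H+7})$ points and a moderate $K$ such that each cell of $\mathcal B$ has a matrix polynomial $\pi$ of degree at most $m$ with*

$$\|S(t^q)-\pi(t)\|_{t^q}\le K\Big(\frac{t_-}t+\frac t{t_+}\Big)\tag{13}$$

*for every $t>0$ in its $K$-core.*

**Proof:** Fix a cell of $\mathcal B_0$, and write $r=t^q$ and $\Gamma(t):=S(t^q)$. We shrink the core a bounded number of times. If it becomes empty, there is nothing to prove.

*Step 1: polynomial scalings.* Let $i$ be light. Lemma 2.2 and (11) give, for real $t,\tau$ in the cell,

$$\|P_i(t)^{-1}P_i(\tau)\|\le K_1\max\{1,|\tau|/t\}^{q/2}$$

with moderate $K_1$. For fixed $t$, each entry of this matrix is a linear combination of $O(1)$ algebraic functions of degree $O(1)$. It is therefore algebraic of degree $O(1)$. By Lemma 3.2(1), rescaled, the bound extends to the $2$-core with a larger moderate $K_1$.

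Let $\hat P_i$ be the sum of the terms of degrees $0,\dots,q/2$ in the Laurent series of $P_i$. Its coefficients are real. Apply Lemma 3.2(2) with the norm $\|P_i(t)^{-1}\,\cdot\,\|$. In a core we obtain $\|P_i(t)^{-1}(\hat P_i(\tau)-P_i(\tau))\|\le1/2$ for $|\tau|=t$. Thus $\hat P_i(t)$ is invertible there, and

$$\|\hat P_i(t)^{-1}\Gamma_i(t)^{1/2}\|\ \text{ and }\ \|\Gamma_i(t)^{-1/2}\hat P_i(\tau)\|\ \text{ are moderate for }|\tau|=t.\tag{14}$$

For a heavy block set $\hat P_i:=R_i$. Then (14) holds because the eigenvalues of $S_i(r)^{-1}S_i^*$ lie in $[1/2,3/2]$.

*Step 2: scaled optimality conditions.* Put $\sigma_i:=1$ for light blocks and $\sigma_i:=t^{q/2}/\sqrt{\omega_i}$ for heavy blocks. Put $v_i:=\sigma_i^2(1+\omega_i/r)$. These are rational functions of $t$, with $0<\sigma_i\le1$ and $1\le v_i\le1+4\nu^2$ on the cell. Define

$$\hat S_i:=\hat P_i\hat P_i^{\mathsf T},\qquad\hat X_i:=(r+\omega_i)\hat S_i^{-1},$$

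$$(\mathcal MU)_i:=\sigma_i\hat P_iU_i\hat P_i^{\mathsf T},\qquad\Phi(U)_i:=v_iU_i(I+\sigma_iU_i)^{-1}.$$

If $S=\hat S+\mathcal MU\succ0$ and $X_i=(r+\omega_i)S_i^{-1}$, then $r^{-1}\mathcal M^*(\hat X-X)=\Phi(U)$.

Let $\Pi$ be the orthogonal projector onto $\mathcal M^{-1}(\operatorname{Im}\mathcal A^*)$. Its kernel is $\mathcal M^*(\ker\mathcal A)$. The conditions $S-C\in\operatorname{Im}\mathcal A^*$ and $X-X^*\in\ker\mathcal A$ are then the two orthogonal components of

$$(I-\Pi)U+\Pi\Phi(U)=g,\tag{15}$$

where
$$g:=(I-\Pi)\mathcal M^{-1}(C-\hat S)+r^{-1}\Pi\mathcal M^*(\hat X-X^*).$$

So, for real $t$ in the core, (15) has exactly one real solution with all $I+\sigma_iU_i\succ0$. It is $U(t):=\mathcal M^{-1}(\Gamma(t)-\hat S)$.

By (14), the matrices $(I+\sigma_iU_i(t))^{\pm1}$ have moderate norms. Hence $\|U_i(t)\|$ is moderate for light blocks. For heavy blocks, (10) gives $\|U_i(t)\|\le2\nu$. Equation (15) now shows that $g$ has moderate norm as well.

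*Step 3: the coefficients are almost constant.* Let $\theta(t)$ list the $O(s^2)$ entries of $\Pi,g,\sigma,v$. They are moderate for real $t$ in the core.

They are also rational functions of degree $O(s^2)$. Indeed, clearing a common denominator turns $\mathcal M^{-1}\mathcal A^*$ into a polynomial matrix $B$ of degree $O(s)$ with $O(s)$ columns. Cramer's rule then applies to $\Pi=B(B^{\mathsf T}B)^{-1}B^{\mathsf T}$.

Subdivide the cell at the moduli of the zeros and poles of those entries that are not identically zero. This adds $O(s^4)$ points per cell of $\mathcal B_0$ and defines $\mathcal B$.

Now fix a cell of $\mathcal B$. Its $K$-core lies in the $K$-core of the original cell, so the preceding bounds remain valid. By Lemma 3.2(3), $\theta$ is holomorphic and moderate on a core. Let $\kappa>0$ be any number whose reciprocal is moderate. By Lemma 3.2(2) with $p=0$, any two values of $\theta$ on a smaller core differ by at most $\kappa$.

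*Step 4: continuation of the path.* Write (15) as $G(U,\theta)=0$. Fix a real $t_0$ in the core, and put $U_0=U(t_0)$ and $\theta_0=\theta(t_0)$. The derivative with respect to $U$ at this point is $\mathcal J=(I-\Pi)+\Pi\Phi'$, where

$$(\Phi'\Delta)_i=v_i(I+\sigma_iU_{0,i})^{-1}\Delta_i(I+\sigma_iU_{0,i})^{-1}.$$

The operator $\Phi'$ is positive definite, and both it and its inverse have moderate norm. If $\mathcal J\Delta=w$, then

$$(I-\Pi)\Delta=(I-\Pi)w,\qquad\Pi\Phi'\Pi\Delta=\Pi w-\Pi\Phi'(I-\Pi)w .$$

Hence $\mathcal J^{-1}$ exists and has moderate norm.

The map $G$ is holomorphic and moderate on a complex ball around $(U_0,\theta_0)$ whose radius has moderate reciprocal. By Cauchy's estimates, its first two derivatives are moderate on half of that ball. We can therefore choose $\kappa'$ and then $\kappa$, with moderate reciprocals and independent of $t_0$, such that
$$U\mapsto U-\mathcal J^{-1}G(U,\theta)$$
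is a $\frac12$-contraction of the ball $\|U-U_0\|_F\le\kappa'$ into itself whenever $\theta$ is within $\kappa$ of $\theta_0$.

The fixed point is a uniform limit of iterates starting at $U_0$. It is thus holomorphic in $\theta$ and real for real $\theta$. Taking $\kappa',\kappa$ small enough, still with moderate reciprocals, keeps all $I+\sigma_iU_i$ positive definite in the real case. By Steps 2 and 3, $U(t)$ extends holomorphically to a core, with moderate norm.

*Step 5: truncation.* The formula $\Gamma=\hat S+\mathcal MU$ now extends $\Gamma$ to that core. For $u=|\tau|$, the norm $\|\Gamma(\tau)-\Gamma(u)\|_{u^q}$ is moderate. For light blocks this follows from (14) and $1+\omega_i/u^q\le1+4\nu^2$. For a heavy block the difference is
$$R_i\big(\sigma_i(\tau)U_i(\tau)-\sigma_i(u)U_i(u)\big)R_i,$$
and we use $|\sigma_i(\tau)|^2(1+\omega_i/u^q)=v_i(u)$.

Lemma 2.2 then gives, for real $t$ and complex $\tau$ in the core,

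$$\|\Gamma(\tau)-\Gamma(t)\|_{t^q}\le K_2\max\{1,|\tau|/t\}^{m}$$

with moderate $K_2$. Let $\pi$ be the sum of the terms of degrees $0,\dots,m$ in the Laurent series of $\Gamma$. Lemma 3.2(2), applied to $\Gamma-\Gamma(t)$ with the norm $\|\cdot\|_{t^q}$, proves (13). □

## 4 Efficient method for computing long steps

The algorithm knows neither $\mathcal B$ nor $\pi$. It interpolates nearby iterates and tests the result. Define

$$\alpha:=\frac1{10q\lceil\sqrt\nu\rceil},\qquad\gamma:=1-\alpha,\qquad\Lambda:=20\nu(m+1)(4/\alpha)^m .$$

Given $t$, the nodes $t_j:=\gamma^{-j}t$, $0\le j\le m$, lie in $[t,2t]$ and are at least $\alpha t$ apart.

For $0<\rho\le1/\Lambda$, a *$\rho$-stencil at $t$* is a list $\lambda_0,\dots,\lambda_m$ with $\delta(t_j^q,\lambda_j)\le\rho/2$ for all $j$. By Lemma 2.1, one Newton step at each node turns it into a $\rho^2$-stencil.

A *trial* from a $\rho$-stencil at $t$ has three parts.

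1. Take $\lceil\log_2(m+2)\rceil$ Newton steps at each node, obtaining a $\rho^{m+2}$-stencil.
2. Evaluate its interpolating polynomial of degree at most $m$ at the points $\rho t_j$.
3. Declare *success* if these values form a $\rho$-stencil at $\rho t$, and *failure* otherwise.

Let $\operatorname{dist}(t):=\min_{\beta\in\mathcal B}|\ln(t/\beta)|$.

**Theorem 4.1** *There is $c_1\ge1$, depending only on $k$ and $l$, such that a trial from a $\rho$-stencil at $t\le1$ succeeds whenever $\operatorname{dist}(t)\ge c_1\ln(1/\rho)$.*

**Proof:** Take $K$ from Theorem 3.1. Since $K$ is moderate and $\Lambda\ge2s$, we can choose $c_1=O(1)$ with $\Lambda^{c_1-m-3}\ge2K$. The hypothesis then gives $\exp(\operatorname{dist}(t))\ge2K\rho^{-m-3}$. For the cell containing $t$ and every $u\in[\rho t,2t]$, it follows that

$$K(t_-/u+u/t_+)\le\rho^{m+2}.$$

In particular $u$ lies in the $K$-core, so $\|S(u^q)-\pi(u)\|_{u^q}\le\rho^{m+2}$. After the first part of the trial, Lemma 2.1 therefore gives

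$$\|Z(\lambda_j)-\pi(t_j)\|_{t_j^q}\le2\rho^{m+2}.$$

Let $u$ be a new node and $\lambda'=\sum_jw_j\lambda_j$ the interpolated value there. The Lagrange weights satisfy $\sum_jw_j=1$ and $|w_j|\le(2/\alpha)^m$. They reproduce $\pi$, so

$$Z(\lambda')-\pi(u)=\sum_jw_j\big(Z(\lambda_j)-\pi(t_j)\big).$$

Lemma 2.2 gives $\|\cdot\|_{u^q}\le2\nu(2/\rho)^m\|\cdot\|_{t_j^q}$. Consequently

$$e(u^q,\lambda')\le4\nu(m+1)(4/\alpha)^m\rho^2+\rho^{m+2}\le\frac{\Lambda\rho^2}4\le\frac\rho4 .$$

By Lemma 2.1, $\delta(u^q,\lambda')\le\rho/2$. □

## 5 Algorithm

A *short step* replaces $t$ by $\gamma t$ and takes one Newton step. Since $\gamma^q\ge1-1/(10\sqrt\nu)$, it preserves $\delta\le1/8$. The algorithm takes short steps only at the start and when its smallest trial fails.

**Algorithm 5.1: An extrapolated Lagrangian dual algorithm for Problem (6)**

**Input:** $r_0$, $\epsilon$, and $\lambda$ with $\delta(r_0,\lambda)\le1/8$. Rescale so that $r_0=1$, and set $t:=1$.

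1. **Walk.** Take short steps from $(t,\lambda)$ until $t$ has decreased by a factor of at least $\Lambda$. Refine the last $m+1$ iterates by Newton steps to a $(1/\Lambda)$-stencil at $t$. Set $\rho:=1/\Lambda$.
2. **Trial.** Perform a trial from the current $\rho$-stencil.
   - On success, set $t:=\rho t$ and accept the new stencil. Take one Newton step at each node, set $\rho:=\rho^2$, and repeat Step 2.
   - On failure with $\rho<1/\Lambda$, keep $t$ and the old stencil, set $\rho:=\sqrt\rho$, and repeat Step 2.
   - On failure with $\rho=1/\Lambda$, set $\lambda:=\lambda_0$ and go to Step 1.

**Stop** as soon as $t^q\le\epsilon$, and return the current multiplier at $r=t^q$.

Every value of $\rho$ has the form $\Lambda^{-2^j}$, so the square root is a previously stored number. The algorithm uses only the four arithmetic operations and comparisons. At termination $\delta(r,\lambda)\le1/8$.

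## 6 Convergence and complexity

Throughout this section the objective has the form (4), Assumptions 2.1 and 2.2 hold, and the starting point satisfies $\delta\le1/8$. We state the results in the original scaling. The first one justifies the stopping rule.

**Theorem 6.1** *Let $\delta(r,\lambda)\le1/8$, let $\Delta\lambda$ be the Newton direction, and put $Z=Z(\lambda)$. Then*
$$\bar X_i:=(r+\omega_i)Z_i^{-1}\big(Z_i+(\mathcal A^*\Delta\lambda)_i\big)Z_i^{-1}$$
*defines a feasible point of (6), and $F(\bar X)-F^*\le3\nu r$.*

**Proof:** The Newton equation is $\mathcal A\bar X=b$. Let $u$ range over the eigenvalues of all $Z_i^{-1}(\mathcal A^*\Delta\lambda)_i$, with corresponding weights $\omega$. Then $\sum(r+\omega)u^2=r\delta^2$. Hence $|u|\le1/8$ and $\bar X\succ0$.

For feasible $X$ we have $F(X)=b^{\mathsf T}\lambda+\sum_i(\langle Z_i,X_i\rangle-\omega_i\ln\det X_i)$. Minimizing each summand separately gives a lower bound on $F^*$. The eigenvalues of $Z_i\bar X_i$ are $z=(r+\omega)(1+u)$, so

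$$F(\bar X)-F^*\le\sum\Big(z-\omega-\omega\ln\frac z\omega\Big)\le\sum\frac{(z-\omega)^2}z\le\frac{16}7(\nu r+r\delta^2)\le3\nu r .$$

The logarithmic term is absent when $\omega=0$. □

Call a walk or a successful trial a *move*. Put $h:=\ln(1/\rho)$, $h_0:=\ln\Lambda$ and $D:=q^{-1}\ln(r_0/\epsilon)$. The algorithm stops when $\ln(1/t)\ge D$. A completed walk increases $\ln(1/t)$ by an amount in $[h_0,2h_0]$, and a success increases it by $h\ge h_0$.

Each failure with $h>h_0$ undoes an earlier doubling of $h$. Each failure with $h=h_0$ starts a walk. Thus there are no more failures than moves.

**Theorem 6.2** *Algorithm 5.1 stops after $O(\sqrt{s(k+l)}\ln(r_0/\epsilon))$ Newton iterations, with an absolute constant.*

**Proof:** If $D\le h_0$, the algorithm stops during its first walk, after at most $D/\alpha+1$ iterations. Otherwise there are at most $D/h_0+1\le2D/h_0$ moves.

A walk needs $O(h_0/\alpha)$ short steps and $O(m\ln h_0)$ refinement steps. A trial needs $O(m\ln m)$ iterations. These constants are absolute. Since $h_0\ge m$ and $1/\alpha\ge5m$, each of these costs is $O(h_0/\alpha)$. The total is $O(D/\alpha)=O(\sqrt\nu\ln(r_0/\epsilon))$. □

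We now reach the main result.

**Theorem 6.3** *There is a constant $c$, depending only on $k$ and $l$, such that Algorithm 5.1 stops after at most*

$$c\,s^{2H+8}\ln\ln(r_0/\epsilon)$$

*Newton iterations. The count is also at most $N_0+c\ln\ln(r_0/\epsilon)$, where $N_0$ depends on the instance and on $r_0$, but not on $\epsilon$.*

**Proof:** Put $c_2:=2c_1+2$. We first show that every trial begins with

$$\operatorname{dist}(t)\le c_2h.\tag{16}$$

A walk starts either at $1\in\mathcal B$ or after a failure with $h=h_0$. By Theorem 4.1, it starts with $\operatorname{dist}(t)\le c_1h_0$ and so ends with $\operatorname{dist}(t)\le(c_1+2)h_0$. After any other failure, $\operatorname{dist}(t)<c_1h$ and $h$ is halved. After a success, the distance grows by at most $h$ and $h$ is doubled. Each case establishes or preserves (16).

Now work in the coordinate $\ln(1/t)$. The walks start within $c_1h_0$ of $\mathcal B$, at points at least $h_0$ apart. There are therefore at most $(2c_1+1)|\mathcal B|$ walks.

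To count successes, fix $\beta\in\mathcal B$ and an integer $j\ge0$. Consider the successes whose starting point is nearest to $\beta$ and satisfies
$$2^j\le\max\{1,\operatorname{dist}(t)\}<2^{j+1}.$$
They start in an interval of length $2^{j+2}$. By (16) and $h\ge1$, each advances by at least $2^j/c_2$. Hence there are at most $4c_2+1$ of them.

Before termination, $\operatorname{dist}(t)\le\ln(1/t)<D$. So only $1+\log_2(1+D)$ values of $j$ occur.

With constants depending on $k$ and $l$, a walk costs $O(\sqrt s\ln(2s))$ iterations and a trial costs $O(1)$. Since failures do not outnumber moves, the total is

$$O\Big(|\mathcal B|\big(\sqrt s\ln(2s)+\ln\ln(r_0/\epsilon)\big)\Big).$$

Theorem 3.1 gives the first claim.

For the second claim, the number of walks and the number of moves starting at $t\ge\min\mathcal B$ are bounded independently of $\epsilon$. All later successes have the same nearest point of $\mathcal B$. The count above therefore applies to them without the factor $|\mathcal B|$. □

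**Corollary 6.1** *Fix $k$ and $l$, and let all $\omega_i=0$. Suppose that the data and a starting pair $(r_0,\lambda)$ with $\delta(r_0,\lambda)\le1/8$ are rational, of total bit length $L$. Then whether $F^*$ is negative, zero or positive can be decided with $O(s^{2H+9}(s+\ln L))$ arithmetic operations and comparisons.*

**Proof:** Write $X_i=V_iV_i^{\mathsf T}$. The statement $F^*\le z$ becomes an existential formula with $O(s)$ quantified variables and polynomials of degree two. By quantifier elimination [23, Theorem 14.16], it is equivalent to a quantifier-free formula in $z$ whose polynomials have integer coefficients of bit length $L2^{O(s)}$.

The endpoint $F^*$ is a root of one of its nonzero polynomials. Cauchy's root bound shows that either $F^*=0$ or $|F^*|\ge\mu$, where $\mu=2^{-2^j}$ and $j=O(s+\ln L)$.

Compute $\mu$ by repeated squaring, and run the algorithm with $\epsilon=\min\{\mu/(9\nu),\,r_0/27\}$. Theorem 6.1 gives $F^*\le F(\bar X)\le F^*+\mu/3$. Comparing $F(\bar X)$ with $\pm\mu/2$ therefore decides the sign. Each iteration costs $O(s)$ operations, so Theorem 6.3 gives the stated bound. □

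The dependence on $\epsilon$ is optimal for algorithms that use arithmetic operations and comparisons. Maximizing $X_{12}$ over $X\in\mathbb S^2_+$ with $X_{11}=1$ and $X_{22}=a$ computes $\sqrt a$. Approximating $\sqrt a$ to within $\epsilon$ for all $a\in[1,2]$ requires $\Omega(\ln\ln(1/\epsilon))$ operations [24].

**Table 6.1:** Newton iterations for objectives (4) with $l=0$. The constant $c$ depends only on $k$.

| Measure | Short-step method of [1] | Algorithm 5.1 |
|---|---|---|
| Bound polynomial in $k$ | $O(\sqrt{sk}\ln(r_0/\epsilon))$ | $O(\sqrt{sk}\ln(r_0/\epsilon))$ |
| Fixed $k$, uniform in the data | $O(\sqrt s\ln(r_0/\epsilon))$ | $c\,s^{2H+8}\ln\ln(r_0/\epsilon)$ |
| Fixed instance, $\epsilon\to0$ | $\Theta(\sqrt{sk}\ln(r_0/\epsilon))$ | $N_0+c\ln\ln(r_0/\epsilon)$ |
| Accuracy used in Corollary 6.1 | $L\,2^{O(s)}$ | $O(s^{2H+8}(s+\ln L))$ |

## 7 Concluding remarks and future research

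For objectives of the form (4) and blocks of fixed order, the barrier Lagrangian dual can be followed in a number of Newton iterations that is polynomial in the number of scenarios and doubly logarithmic in the accuracy. The bound holds uniformly over degenerate and ill-conditioned instances. On the last arc of the path, the rate does not depend on the number of scenarios.

The result is theoretical. The integer $q$ supplied by the proof is very large, and we report no experiments. We count arithmetic operations, so Corollary 6.1 is not a bound on bit complexity.

Two questions remain. The first is whether the exponent of $s$ can be made independent of $k$. The exponentially winding central paths of [18] suggest that this may require leaving the path. The second is whether the bound extends to transcendental objectives such as the matrix entropy, to which the semialgebraic argument of Lemma 3.3 does not apply.
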